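# Private and Query-Based Exploration in Low-Rank MDPs: An Equivalence with Reliable Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which low-rank Markov decision processes (MDPs) can be learned under local differential privacy (LDP), or from statistical queries (SQ), when the representation is unknown and the next-state distributions are arbitrary. For every representation class, polynomially many episodes suffice if and only if two supervised problems have polynomial SQ complexity: well-specified regression, and reliable learning, a one-sided form of agnostic learning. For Boolean representations, reliable learning alone is necessary and sufficient. The reduction from reinforcement learning to these problems runs in polynomial time. It yields a polynomial-time algorithm for representations in a kernel ball, with no spectral assumption, and a $2^{\tilde O(\sqrt n)}$-time algorithm for majorities of $n$ bits. In the other direction, one unknown conjunction per step already forces superpolynomially many private episodes.

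## 1 Introduction

Chen and Rakhlin (2025) extend the Decision-Estimation Coefficient (DEC) of Foster et al. (2021) to learners that see their environment only through private channels or approximate queries. They suggest reinforcement learning (RL) with function approximation as a further application, and they leave computational efficiency open.

We take up both questions for *low-rank MDPs*, a standard model of RL with representation learning. The transitions are linear in an unknown feature map from a known class, and nothing is assumed about the distributions from which next states are drawn. Without privacy, the sample complexity is polynomial in the logarithm of the number of candidate feature maps (Jiang et al., 2017). Under privacy the structure of the class matters. The DEC bounds do not identify the tractable classes, and their model-based form pays for the entropy of the next-state distributions, which is exponential in the length of a state.

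This paper identifies those classes. Beyond regression, the learner needs exactly one ability: to notice when a feature that is almost absent under one distribution is common under another.

### 1.1 Contributions

- **Characterization.** Private RL, query-based RL, and the pair (regression, reliable learning) have polynomial complexity for the same representation classes (Theorem 1). To our knowledge, this is the first necessary and sufficient supervised primitive for low-rank MDPs.
- **Efficient reduction.** The upper bound uses the supervised algorithms as black boxes and has polynomial overhead (Theorem 2). It needs no model of the next-state distributions, no min-max oracle and no reachability assumption.
- **Lower bound.** Any hard prior for the testing version of reliable learning yields a hard family of MDPs (Theorem 3).
- **Applications.** Section 3 treats Boolean, kernel and halfspace representations. For halfspaces of small weight, private RL is strictly harder than PAC learning and strictly easier than agnostic learning.

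### 1.2 Related work

**Low-rank MDPs.** Existing algorithms use maximum likelihood over complete models (Agarwal et al., 2020) or a min-max representation-learning oracle (Modi et al., 2024; Mhammedi et al., 2023). Huang et al. (2026) build an actor-critic method from supervised-learning oracles. These works give sufficient conditions and do not treat privacy.

**Minimal oracles.** Golowich et al. (2024) separate exploration from regression cryptographically. Rohatgi and Foster (2025) identify minimal oracles for the special case of Block MDPs. For low-rank MDPs they show, under a cryptographic assumption, that regression does not suffice, and they trace the obstacle to agnostic learning of halfspaces. Theirs is the closest work to ours. In the SQ model we identify the missing primitive for every class, and we show that it is weaker than agnostic learning.

**Private RL.** LDP guarantees are known for tabular MDPs (Garcelon et al., 2021; Richard, 2026) and linear mixture MDPs (Liao et al., 2023). He and Zhou (2026) study general function approximation under joint privacy.

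**Reliable learning.** Kalai, Kanade and Mansour (2012) introduced this model. Kanade and Thaler (2014) obtained algorithms for it from one-sided polynomial approximations, which we reuse for halfspaces.

**Techniques.** Running an SQ algorithm against a reference distribution is a classical lower-bound device (Blum et al., 1994; Feldman, 2017; Chen and Rakhlin, 2025). We use it inside an algorithm. The duality between indistinguishability and pointwise approximation follows Bazzi (2009) and Gollakota et al. (2023). Our bonus is a regularized Lewis weight, related to the normalization that Chen and Rakhlin use for private linear regression, and we compute it by the iteration of Cohen and Peng (2015). We also use policy search by dynamic programming (Bagnell et al., 2003), clipped occupancies (Huang et al., 2023), and barycentric spanners (Awerbuch and Kleinberg, 2008).

## 2 Overview of Results

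Throughout, $\mathcal X=\{\pm1\}^n$ with $n\ge2$. We write $\mu[f]$ for the integral of $f$ against a measure $\mu$, and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Low-rank MDPs

A *representation* is a linear space of functions on $\mathcal X$ that contains the constants and has dimension at most $d$. Let $\Phi$ be a class of representations, and put
$$\mathcal F=\{f:\mathcal X\to[0,1]\ \mid\ f\in V\text{ for some }V\in\Phi\}.$$

An MDP has $A$ actions and horizon $H$. The state $x_1$ has a fixed unknown law. After action $a_h$, the reward $r_h\in\{0,1\}$ and, if $h<H$, the state $x_{h+1}$ are drawn from a law that depends only on $(h,x_h,a_h)$. We denote the mean reward by $R_h(x,a)$ and the transition kernel by $\mathbb T_h$, and we write $\mathbb T_hg(x,a)=\sum_{x'}\mathbb T_h(x'|x,a)g(x')$.

**Definition 1.** The MDP is *$\Phi$-low-rank* if, for every $h$ and $a$, some $V_{h,a}\in\Phi$ contains $R_h(\cdot,a)$ and all the functions $\mathbb T_h(x'|\cdot,a)$.

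The usual factorization $\mathbb T_h(x'|x,a)=\langle\phi_h(x,a),\mu_h(x')\rangle$, with linear rewards, is covered by letting $V_{h,a}$ be spanned by the constants and the coordinates of $\phi_h(\cdot,a)$.

Policies may be randomized and history-dependent. The value of $\pi$ is $J(\pi)=\mathbb E^\pi\sum_hr_h$, and the goal is a policy within $\Delta\in(0,1/2]$ of optimal. We use two access models of Chen and Rakhlin (2025).

- **LDP.** In each episode the learner picks a policy and an $\alpha$-differentially private channel. It observes the output of the channel on the trajectory.
- **SQ.** The learner picks a policy $\pi$ and a $[-1,1]$-valued function $\psi$ of the trajectory. It receives $\mathbb E^\pi\psi$ up to an adversarial error bounded by the tolerance.

An SQ algorithm has *cost* $N$ if it always makes at most $N$ queries, each of tolerance $1/N$. Unless stated otherwise, algorithms must succeed with probability $2/3$. Running times count arithmetic operations and include the evaluation of queries and outputs.

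### 2.2 Supervised primitives

**Definition 2.** In each problem below, an SQ algorithm receives $\varepsilon\in(0,1)$ and has cost $N(\varepsilon)$. The distributions $D,P,Q$ on $\mathcal X$ are arbitrary.

- **Regression.** The algorithm queries $(x,y)$, where $x\sim D$, $y\in\{0,1\}$ and $\mathbb E[y|x]=f(x)$ for some $f\in\mathcal F$. It outputs $\hat f:\mathcal X\to[0,1]$ with $\|\hat f-f\|_{L_2(D)}\le\varepsilon$.
- **Reliable learning.** The algorithm queries $P$ and $Q$. It outputs $g:\mathcal X\to[0,1]$ such that $Q[g]\le\varepsilon$, and $P[g]\ge P[f]-\varepsilon$ for every $f\in\mathcal F$ with $Q[f]\le1/N(\varepsilon)$.
- **Rare-event testing.** Call $(P,Q)$ *$(\varepsilon,\delta)$-separated* if $P[f]\ge\varepsilon$ and $Q[f]\le\delta$ for some $f\in\mathcal F$. The algorithm queries $P$ and $Q$. It accepts if $P=Q$ and rejects if the pair is $(\varepsilon,1/N(\varepsilon))$-separated.

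In reliable learning, $P$ and $Q$ play the roles of the positive and negative examples. The learner competes only with functions that have almost no false positives. Since $\mathcal F$ contains the constant $\varepsilon$, every tester has $N(\varepsilon)>1/\varepsilon$.

### 2.3 The characterization

**Theorem 1.** Let $(\Phi_n)$ be any sequence of representation classes with $d\le\mathrm{poly}(n)$. The following are equivalent.

1. $\Phi_n$-low-rank MDPs can be learned under $1$-LDP with $\mathrm{poly}(n,A,H,1/\Delta)$ episodes.
2. They can be learned with SQ cost $\mathrm{poly}(n,A,H,1/\Delta)$.
3. Regression and reliable learning have SQ cost $\mathrm{poly}(n,1/\varepsilon)$.
4. Regression and rare-event testing have SQ cost $\mathrm{poly}(n,1/\varepsilon)$.

The proof is completed in Appendix D.1. It rests on the next two theorems, which also apply outside the polynomial regime.

**Theorem 2 (Upper bound).** Suppose rare-event testing and regression have algorithms of cost $N_{\rm test}$ and $N_{\rm reg}$. There are
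$$\varepsilon_0\ge\Big(\frac{\Delta}{dAH}\Big)^{O(1)},\qquad N=N_{\rm test}(\varepsilon_0),\qquad\varepsilon_1\ge(nN)^{-O(1)},$$
and an SQ algorithm of cost $N^\star=\mathrm{poly}(n,N)\cdot N_{\rm reg}(\varepsilon_1)$ that finds a $\Delta$-optimal policy in every $\Phi$-low-rank MDP with probability $9/10$. Its running time is polynomial in $N^\star$ and in the running times of the two subroutines.

For $\alpha\le1$, it has an $\alpha$-LDP implementation with $O(\alpha^{-2}(N^\star)^3\log N^\star)$ episodes. This implementation succeeds even if each trajectory is replaced adversarially with probability $1/(8N^\star)$ before privatization.

**Key ingredients for the upper bound.** We run the tester on two copies of the current next-state distribution and record its queries. Every rare $f\in\mathcal F$ then lies *pointwise* below a linear combination of those queries that has small mean. The queries therefore supply regression labels before any reward has been seen.

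There may be far more than $1/\varepsilon_0$ queries, so an exploration bonus that scales with their number would be useless. However, their conditional expectations given $(x_h,a_h)$ span at most $dA$ dimensions. Lewis weights turn this fact into a bonus whose mean depends only on $dA$.

**Definition 3.** An *$(\varepsilon,\gamma)$-hard prior* consists of a reference distribution $\bar D$ on $\mathcal X$ and a finitely supported law $\lambda$ on triples $(f,P,Q)$. Each triple satisfies $f\in\mathcal F$, $P[f]\ge\varepsilon$ and $Q[f]\le\gamma$. Moreover, for every $\ell:\mathcal X\to[-1,1]$,
$$\mathbb E_\lambda\,\Gamma_\ell(P,Q)\le\gamma^2,\qquad\text{where }\ \Gamma_\ell(P,Q)=(P[\ell]-\bar D[\ell])^2+(Q[\ell]-\bar D[\ell])^2 .$$

The quantity $\Gamma_\ell$ is the two-sample version of the divergence in the private DEC.

**Theorem 3 (Lower bound).** Suppose an $(\varepsilon,\gamma)$-hard prior exists and
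$$\kappa:=3H\gamma+A^{-H/2}\le\varepsilon^H/6 .$$
Then every $\alpha$-LDP algorithm that finds an $(\varepsilon^H/2)$-optimal policy in all $\Phi$-low-rank MDPs uses at least $1/\big(9(e^\alpha-1)^2\kappa^2\big)$ episodes.

Theorems 3 and 2 are proved in Appendices B and C, respectively.

## 3 Applications

The proofs for this section are in Appendix D.

### 3.1 Boolean representations

For a class $\mathcal C$ of $\{0,1\}$-valued functions, let $\Phi_{\mathcal C}=\{\mathrm{span}(1,f):f\in\mathcal C\}$.

**Corollary 4.** $\Phi_{\mathcal C}$-low-rank MDPs are learnable under $1$-LDP with polynomially many episodes if and only if $\{f,1-f:f\in\mathcal C\}$ is reliably learnable with polynomial SQ cost.

### 3.2 Kernel representations

**Proposition 5.** Let $\omega:\mathcal X\to[-1,1]$ be a random function that can be sampled and evaluated in polynomial time. Suppose each $f\in\mathcal F$ has the form $\mathbb E_\omega[w(\omega)\omega(\cdot)]$ with $\mathbb E\,w^2\le W^2$, where $W\ge1$. Then $\Phi$-low-rank MDPs can be learned under $\alpha$-LDP in time $\mathrm{poly}(n,W,d,A,H,1/\Delta,1/\alpha)$.

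The hypothesis places $\mathcal F$ in a ball of the space with kernel $\mathbb E[\omega(x)\omega(x')]$. No bound on eigenvalue decay or information gain is required.

### 3.3 Halfspace representations

Let $\mathcal C_W$ consist of the functions $\mathbf 1\{w_0+\sum_iw_ix_i>0\}$ with integer weights satisfying $\sum_{i\ge0}|w_i|\le W$.

**Proposition 6.**

1. $\Phi_{\mathcal C_W}$-low-rank MDPs can be learned under $1$-LDP in time $n^{O(\sqrt W\log(AH/\Delta))}$.
2. If $\mathcal C$ contains all conjunctions, then $1$-LDP learning of $\Phi_{\mathcal C}$-low-rank MDPs requires $n^{\Omega(\sqrt{\log n/\log\log n})}$ episodes, already for $A=n$, $\Delta=1/n$ and some $H\le\log n$.

For $W=2n$, and with all other parameters polynomial in $n$, three tasks have different SQ costs:

| Task | Cost |
|---|---|
| PAC learning | polynomial (Blum et al., 1998) |
| RL in low-rank MDPs | superpolynomial, and at most $2^{\tilde O(\sqrt n)}$ |
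| Agnostic learning | $2^{\Omega(n)}$ |

The last row is known. The majority of an odd set of bits has correlation of magnitude $\Omega(n^{-1/2})$ with their parity, and parities are SQ-hard (Blum et al., 1994; Kalai et al., 2008).

## 4 Conclusion

Private exploration with an unknown low-rank representation has polynomial complexity exactly when regression and reliable learning do. The reduction to these problems preserves running time, whereas our converse concerns only sample and query complexity. The converse also uses the freedom to enlarge the action set and to vary the representation across steps. We have not optimized the polynomial exponents or studied optimal regret.

## Appendix A. Technical Tools

### A.1 Standard facts

**(F1) Validation.** Regression can be made to fail with probability at most $\beta$. Run it $O(\log(1/\beta))$ times at accuracy $\varepsilon/2$, and keep the output with the least square loss, estimated to within $\varepsilon^2/4$. Policies can be validated in the same way by estimating their values.

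**(F2) Real labels.** A label $Y\in[0,1]$ can replace a binary label with the same conditional mean. Replace each query $\psi(x,y)$ by $Y\psi(x,1)+(1-Y)\psi(x,0)$.

**(F3) From SQ to LDP.** Reporting a random sign with mean $\tanh(\alpha/2)\,\psi$ is $\alpha$-private. By Azuma's inequality, for $\alpha\le1$, averaging $O(\alpha^{-2}N^2\log N)$ fresh reports per query simulates an algorithm of cost $N\ge2$ with probability $0.99$. This remains true under contamination at rate $1/(8N)$, which moves each conditional mean of $\psi$ by at most $1/(4N)$.

**(F4) From LDP to SQ** (Kasiviswanathan et al., 2011). A sequential $1$-LDP protocol on $T$ independent samples can be simulated, within total variation $0.01$, with SQ cost $\mathrm{poly}(T)$.

**(F5) Data processing** (Chen and Rakhlin, 2025, Section 5.1). For every $\alpha$-private channel $\mathsf Q$ there is a distribution $q$ over $[0,1]$-valued functions such that, for all input laws $P_1,P_2$,
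$$\mathrm{KL}(\mathsf Q\circ P_1\,\|\,\mathsf Q\circ P_2)\le(e^\alpha-1)^2\,\mathbb E_{\psi\sim q}(P_1[\psi]-P_2[\psi])^2 .$$

**(F6) Convex optimization** (Feldman, Guzmán and Vempala, 2017). An expectation of $L$-Lipschitz convex functions can be minimized to error $\varepsilon$, over an $\ell_1$ or $\ell_2$ ball of radius $B$ in $\mathbb R^m$, with SQ cost and time $\mathrm{poly}(m,L,B,1/\varepsilon)$.

### A.2 Majorants from a tester

**Lemma 7.** Let a rare-event tester have cost $N$ at level $\varepsilon$. Given SQ access to $D$, one can construct a map $\boldsymbol\ell:\mathcal X\to[-1,1]^m$, with both $m$ and the cost at most $\mathrm{poly}(n,N,\log(1/\beta))$, such that the following holds with probability $1-\beta$. For every $f\in\mathcal F$ with $D[f]\le1/N$, there is a vector $c$ with $\|c\|\le3\sqrt m$ such that $p=\langle c,\boldsymbol\ell\rangle$ satisfies
$$p\ge f\ \text{ on all of }\mathcal X,\qquad D[p]=\varepsilon .$$

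*Proof.* Run the tester $S$ times with fresh coins. Answer all its queries, whether to $P$ or to $Q$, by querying $D$ with tolerance $1/(2N)$. Let $\boldsymbol\ell$ list the constant $1$ and all queried functions, padded with zeros to length $m=SN+1$. Put
$$K_j(x,x')=\sum_{\ell\text{ queried in run }j}\ell(x)\ell(x')\in[-N,N],$$
and let $\bar K_j$ be its conditional expectation given the earlier runs.

Fix $P$ such that $(P,D)$ is $(\varepsilon,1/N)$-separated, and let $v=P-D$. Modify run $j$ so that a query $\ell$ to $P$ receives the exact answer whenever $|v[\ell]|>1/(2N)$. The original run is valid for $(D,D)$, so it accepts with probability at least $2/3$. The modified run is valid for $(P,D)$, so it accepts with probability at most $1/3$. The two runs agree until such a query is made. That query therefore occurs with probability at least $1/3$, and
$$v^\top\bar K_jv\ge\frac1{12N^2}.$$

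By Azuma's inequality and a union bound over the $4^n$ entries, a suitable $S=O(N^6(n+\log(1/\beta)))$ ensures that, with probability $1-\beta$, every entry of $\sum_j(K_j-\bar K_j)$ has magnitude at most $S/(96N^2)$. Since $\|v\|_1\le2$, all such $P$ then satisfy
$$\|P[\boldsymbol\ell]-D[\boldsymbol\ell]\|^2=\sum_jv^\top K_jv\ge\frac S{24N^2}\ge1 .$$

Now let $D[f]\le1/N$. Every distribution $P$ either has $P[f]<\varepsilon$ or is separated from $D$. Hence
$$\max_P\ \min_{\|u\|\le1}\ P\big[f-\langle u,\boldsymbol\ell-D[\boldsymbol\ell]\rangle\big]\le\varepsilon .$$
By the minimax theorem, a single $u$ works for all $P$, including point masses. Take $p=\varepsilon+\langle u,\boldsymbol\ell-D[\boldsymbol\ell]\rangle$. Absorbing its constant term into the first coordinate gives $\|c\|\le2+\sqrt m\le3\sqrt m$. ∎

### A.3 Lewis weights from statistical queries

**Lemma 8.** Let $D$ be a distribution on a finite set, and let $z$ be a known $\mathbb R^m$-valued map with $\|z\|\le Z$, where $Z\ge2$. Suppose $D[\mathrm{dist}(z,E)]\le1$ for an unknown subspace $E$ of dimension at most $r$, where $r\ge1$. With SQ cost and time $\mathrm{poly}(m,Z)$, one can compute a function $\sigma\ge0$ such that $D[\sigma]\le9r$ and, pointwise and for all $c$,
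$$|\langle c,z\rangle|\le\sigma\cdot s(c),\qquad s(c):=2\|c\|+D\big[|\langle c,z\rangle|\big].$$

*Proof.* Write $\|c\|_\Lambda^2=c^\top\Lambda c$, and define, with $0/0=0$,
$$F(\Lambda)=I+D\big[zz^\top/\|z\|_{\Lambda^{-1}}\big].$$
Start from $\Lambda_0=I$. To obtain $\Lambda_{t+1}$, form a symmetric estimate of $F(\Lambda_t)$ with entrywise error at most $1/(2m)$, and add $I/2$. Then
$$F(\Lambda_t)\preceq\Lambda_{t+1}\preceq F(\Lambda_t)+I\preceq2F(\Lambda_t).$$

We have $\|c\|_{\Lambda_t}\le s(c)$ for all $t$. This is clear for $t=0$, and Cauchy–Schwarz gives the inductive step:
$$\|c\|_{\Lambda_{t+1}}^2\le2\|c\|^2+\|c\|_{\Lambda_t}D\big[|\langle c,z\rangle|\big]\le s(c)^2 .$$
In particular $I\preceq\Lambda_t\preceq4Z^2I$, so the queried entries are bounded by $2Z^2$.

If $\Lambda_{t+1}\preceq b\Lambda_t$ with $b\ge1$, then $F(\Lambda_{t+1})\preceq\sqrt b\,F(\Lambda_t)$, and so $\Lambda_{t+2}\preceq2\sqrt b\,\Lambda_{t+1}$. Starting from $b=4Z^2$, we obtain $\Lambda_{t+1}\preceq4Z^{2^{1-t}}\Lambda_t$. For $t=\lceil1+\log_2\log_2Z\rceil$, the matrix $\Lambda=\Lambda_t$ thus satisfies $F(\Lambda)\preceq8\Lambda$.

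Set $y=\Lambda^{-1/2}z$ and $\sigma=\|y\|$. The pointwise bound follows from $\|c\|_\Lambda\le s(c)$. Let $\Pi$ be the orthogonal projection onto $\Lambda^{-1/2}E$. We have $D[yy^\top/\|y\|]\preceq8I$ and $\|y-\Pi y\|\le\mathrm{dist}(z,E)$. Therefore
$$D[\sigma]\le D\big[\|\Pi y\|^2/\|y\|\big]+D\big[\|y-\Pi y\|\big]\le8r+1\le9r.\qquad∎$$

## Appendix B. Proofs for Lower Bounds

### B.1 Proof of Theorem 3

**Construction.** Draw triples $(f_h,P_h,Q_h)\sim\lambda$ independently for $h\le H$, and draw an independent uniform action sequence $a^\star$. Set $b_0=1$. The MDP $M$ generates
$$x_h\sim\begin{cases}P_h&\text{if }b_{h-1}=1,\\Q_h&\text{if }b_{h-1}=0,\end{cases}\qquad b_h\sim\mathrm{Bern}\big(f_h(x_h)\mathbf 1\{a_h=a_h^\star\}\big).$$
The bits $b_h$ are hidden, except that the last reward is $r_H=b_H$. All other rewards are zero.

For each action, the transition probabilities and mean reward at step $h$ are affine in $f_h$. So $M$ is $\Phi$-low-rank. Playing $a^\star$ has value at least $\varepsilon^H$.

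Let $M^{(h)}$ have zero rewards, generate $x_1,\dots,x_h$ as $M$ does, and draw all later states independently from $\bar D$. The reference model $\bar M=M^{(0)}$ does not depend on the random instance. Below, $\|\cdot\|_{L_2}$ is taken over that instance.

**Hybrid argument.** Fix a policy $\pi$ and a $[0,1]$-valued function $\psi$ of the trajectory. We allow $\psi$ to depend on $a^\star$, but not on the triples. Conditioning on the history before $x_h$ gives
$$\mathbb E^{M^{(h)},\pi}\psi-\mathbb E^{M^{(h-1)},\pi}\psi=\mathbb E_{\rm history}\Big[w\,(P_h-\bar D)[\ell]+(1-w)(Q_h-\bar D)[\ell]\Big].$$
Here $w$ is the conditional probability that $b_{h-1}=1$. The function $\ell(x)$ is the conditional mean of $\psi$ when $x_h=x$ and later states come from $\bar D$.

The joint law of $w$ and $\ell$ does not involve the $h$-th triple. By Jensen's inequality and Definition 3, the difference has $L_2$ norm at most $\gamma$. Summing over $h$,
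$$\big\|\mathbb E^{M^{(H)},\pi}\psi-\mathbb E^{\bar M,\pi}\psi\big\|_{L_2}\le H\gamma.\tag{1}$$

**Rewards.** If $b_H=1$ and $a_{1:H}\ne a^\star$, then $b_{h-1}=0$ and $b_h=1$ for some $h$. This has probability at most $\sum_hQ_h[f_h]\le H\gamma$. Under $\bar M$, the probability that $a_{1:H}=a^\star$ has mean $A^{-H}$ over $a^\star$, and hence $L_2$ norm at most $A^{-H/2}$. Applying (1) to this event gives
$$\|J^M(\pi)\|_{L_2}\le2H\gamma+A^{-H/2}.\tag{2}$$
The trajectories of $M$ and $M^{(H)}$ can be coupled to differ only when $r_H=1$. So, for every fixed $\pi$ and $\psi$,
$$\big\|\mathbb E^{M,\pi}\psi-\mathbb E^{\bar M,\pi}\psi\big\|_{L_2}\le\kappa.\tag{3}$$

**Change of measure.** Under $\bar M$, the learner's policies and channels are independent of $M$. By the chain rule, (F5) and (3), the transcripts of $T$ episodes satisfy
$$\mathbb E_M\,\mathrm{KL}(\mathbb P^{\bar M}\|\mathbb P^M)\le(e^\alpha-1)^2T\kappa^2 .$$
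By (2) and Markov's inequality, the output produced under $\bar M$ has value at least $\varepsilon^H/2$ in $M$ with probability at most $2\kappa/\varepsilon^H\le1/3$. Pinsker's inequality now gives $2/3\le1/3+(e^\alpha-1)\kappa\sqrt T$, which is the claimed bound. ∎

### B.2 Proof of Theorem 1: (1) implies (4)

Assume that $(nAH/\Delta)^c$ private episodes suffice, for an integer $c\ge1$.

**Regression.** Take $H=1$, and let the actions form a grid in $[0,1]$ of mesh at most $\varepsilon$. A user holding $(x,y)$ simulates an episode with reward $\mathrm{Bern}(1-(y-a)^2)$. Its mean is $1-a^2+(2a-1)f(x)$, so this MDP is $\Phi$-low-rank.

The value of a policy is a constant minus $\mathbb E(a-f(x))^2$. The mean action of an $(\varepsilon^2/2)$-optimal policy is therefore $\varepsilon$-close to $f$ in $L_2(D)$. Facts (F4) and (F1) give an SQ regression algorithm of polynomial cost.

**Absence of hard priors.** Given $\varepsilon$, set
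$$H=2c,\qquad A=\lceil300nH\varepsilon^{-H}\rceil,\qquad\gamma=\frac{A^{-c}}{3H}.$$
Then $1/\gamma=\mathrm{poly}(n,1/\varepsilon)$ and $\kappa=2A^{-c}\le\varepsilon^H/6$. At accuracy $\varepsilon^H/2$, the learner uses at most $(A^2/150)^c$ episodes. An $(\varepsilon,\gamma)$-hard prior would force at least $A^{2c}/108$ episodes by Theorem 3. So no such prior exists.

The function $\mathbb E_\lambda\Gamma_\ell$ is convex in $\ell$, so its maximum is attained on $\{\pm1\}^{\mathcal X}$. By the minimax theorem, each $\bar D$ admits a distribution $q_{\bar D}$ on this finite set such that
$$\mathbb E_{\ell\sim q_{\bar D}}\Gamma_\ell(P,Q)\ge\gamma^2\quad\text{for every }(\varepsilon,\gamma)\text{-separated pair}.$$
Since $\Gamma_\ell\le8$, a draw from $q_{\bar D}$ satisfies, with probability at least $\gamma^2/16$,
$$\max\big\{|P[\ell]-\bar D[\ell]|,\ |Q[\ell]-\bar D[\ell]|\big\}\ge\gamma/2.\tag{4}$$

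**The tester.** We use multiplicative weights, following Feldman (2017). Start with $\bar D$ uniform, put $s=3\gamma/16$, and repeat the following for $S=\lceil60n/\gamma^2\rceil$ rounds.

1. Draw $\lceil16\gamma^{-2}\ln(3S)\rceil$ functions from $q_{\bar D}$. Query each on $P$ and on $Q$ with tolerance $\gamma/16$.
2. If the two answers for some function differ by more than $\gamma/8$, reject.
3. Otherwise, if the $Q$-answer for some $\ell$ differs from $\bar D[\ell]$ by at least $\gamma/4$, multiply $\bar D$ by $e^{\pm s\ell}$ and normalize. The sign is that of the difference.

Accept if no round rejects. When $P=Q$, the tester always accepts.

For a separated pair, with probability at least $2/3$ every round that is executed draws a function satisfying (4). Such a round either rejects or updates. At an update we have $|Q[\ell]-\bar D[\ell]|\ge s$, so Hoeffding's lemma shows that $\mathrm{KL}(Q\|\bar D)$ falls by at least $s^2/2$. This divergence starts below $n$, so there are at most $2n/s^2<S$ updates. The tester therefore rejects.

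Its cost is polynomial. It is also at least $1/\gamma$, so the pairs to be rejected in Definition 2 are $(\varepsilon,\gamma)$-separated. ∎

## Appendix C. Exploration Algorithm and Guarantees

This appendix proves Theorem 2. Fix the parameters
$$r=dA,\quad\eta=\frac\Delta{8AH^2},\quad k=\Big\lfloor\frac{Ar}\eta\Big\rfloor+1,\quad\theta=9k^3,\quad\varepsilon_0=\frac\eta{4\theta},\quad N=N_{\rm test}(\varepsilon_0),\quad C=kAN .$$
Each $\mathbb T_h$, viewed as a matrix with rows indexed by $(x,a)$, has rank at most $r$.

Let $m$ be given by Lemma 7 at level $\varepsilon_0$, with $\beta=1/(20Hk)$. Every regression is run at accuracy
$$\xi=\frac{\eta}{6kAC\,m^{3/2}}.$$
By (F1), we can arrange that all calls to regression and to Lemma 7 succeed with probability at least $9/10$. We work on this event.

### C.1 Planning against clipped occupancies

The algorithm builds roll-in policies $\rho_1,\dots,\rho_H$, where $\rho_1$ is arbitrary. Let $\nu_h$ be the law of $x_h$ under $\rho_h$. For a Markov policy $\pi$, define sub-probability measures by $\mu_1^\pi=\nu_1$ and
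$$\bar\mu_h^\pi(x,a)=\min\{\mu_h^\pi(x),C\nu_h(x)\}\,\pi_h(a|x),\qquad\mu_{h+1}^\pi=\sum_{x,a}\bar\mu_h^\pi(x,a)\,\mathbb T_h(\cdot|x,a).$$
These measures are dominated by the true occupancies of $\pi$.

**Lemma 9.** Suppose $\rho_1,\dots,\rho_h$ are given. Consider either of the following objectives:

- **(a)** $h=H$ and $u_j=R_j/H$ for all $j$;
- **(b)** $u_h=\mathbf 1_U$ for a known set $U$ of state-action pairs, and $u_j=0$ for $j<h$.

With at most $hA$ regressions, one finds a Markov policy $\hat\pi$ such that, for every Markov $\pi$,
$$\mathbb E^{\hat\pi}\sum_{j\le h}u_j(x_j,a_j)\ \ge\ \sum_{j\le h}\bar\mu_j^\pi[u_j]-\eta .$$

*Proof.* Proceed backward from $j=h$. Let $W_{j+1}\ge0$ be the value of the policy already constructed, with $W_{h+1}=0$. Put $G_h=u_h$, and $G_j=u_j+\mathbb T_jW_{j+1}$ for $j<h$. Each $G_j(\cdot,a)$ belongs to $\mathcal F$, except for $G_h$ in case (b), which is known.

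Estimate $G_j(\cdot,a)$ under $\nu_j$ by rolling in with $\rho_j$, playing $a$, continuing with $\hat\pi$, and using the return as the label. Let $\hat\pi_j$ be greedy for the estimates $\hat G_j$. Then
$$G_j(x,a)\le W_j(x)+2\sum_{a'}|\hat G_j-G_j|(x,a').$$
The state marginal of $\bar\mu_j^\pi$ is at most $\mu_j^\pi$ and at most $C\nu_j$. Hence
$$\bar\mu_j^\pi[u_j]+\mu_{j+1}^\pi[W_{j+1}]=\bar\mu_j^\pi[G_j]\le\mu_j^\pi[W_j]+2AC\xi,$$
where the second term on the left is absent for $j=h$. Sum over $j$ and use $2HAC\xi\le\eta$. ∎

### C.2 The algorithm

For $h=1,\dots,H-1$, run the following *stage*. Set $\pi^0=\rho_h$, and for $i=1,\dots,k$:

1. Let $\rho$ follow a uniformly chosen policy among $\pi^0,\dots,\pi^{i-1}$ for $h-1$ steps, and then take a uniform action. Let $D$ and $D'$ be the laws of $(x_h,a_h)$ and $x_{h+1}$ under $\rho$.
2. Apply Lemma 7 to $D'$ to obtain $\boldsymbol\ell$.
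3. For each coordinate $\ell$ and action $a$, regress $(1+\ell(x_{h+1}))/2$ on $x_h$, rolling in with $\rho$ and playing $a_h=a$. Rescale the outputs to obtain an estimate $\hat{\boldsymbol\ell}(x,a)\in[-1,1]^m$ of $\mathbb T_h\boldsymbol\ell(x,a)$.
4. Apply Lemma 8 to $D$ and $z=B\hat{\boldsymbol\ell}$, where $B=3\sqrt m/\varepsilon_0$. Put $U_i=\{\sigma>\theta\}$.
5. Apply Lemma 9(b) to $U_i$ to obtain $\pi^i$. Query $\mathbb P^{\pi^i}((x_h,a_h)\in U_i)$ with tolerance $\eta$. If the answer is at most $3\eta$, set $\rho_{h+1}=\rho$ and end the stage.

Abort if a stage does not end. After the last stage, output the policy from Lemma 9(a).

The targets in Step 3 belong to $\mathcal F$, so
$$D\big[\|\hat{\boldsymbol\ell}-\mathbb T_h\boldsymbol\ell\|\big]\le2m\xi=\frac\eta{3kAC\sqrt m}\le\frac1B.\tag{5}$$
The last inequality uses $C\ge N>1/\varepsilon_0$. The vectors $\mathbb T_h\boldsymbol\ell(x,a)$ span at most $r$ dimensions. Lemma 8 therefore applies, and Markov's inequality gives $D(U_i)\le9r/\theta$.

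### C.3 Analysis

**Lemma 10.** Every stage ends within $k$ iterations.

*Proof.* Suppose not, and let $q^j$ be the law of $(x_h,a_h)$ under $\pi^j$. Then $q^j(U_j)\ge2\eta$ for $j=1,\dots,k$.

For $j<i$, the distribution $D$ in iteration $i$ dominates $q^j/(kA)$. Hence
$$q^j(U_i)\le\frac{9kAr}\theta=\frac{Ar}{k^2}<\frac\eta k.$$
The sets $U_j\setminus\bigcup_{i>j}U_i$ are disjoint, and the $j$-th has $q^j$-mass at least $\eta$. It follows that
$$k\eta\le\sum_{x,a}\max_jq^j(x,a).$$

The state marginals of the $q^j$ span at most $r$ dimensions. Among them, choose a basis of this span with maximal determinant in absolute value. By Cramer's rule, each marginal is a combination of the basis with coefficients in $[-1,1]$. It is thus dominated by the sum of the basis, which has mass at most $r$. We conclude that $k\eta\le Ar$, contradicting the choice of $k$. ∎

**Lemma 11.** For every $h\le H$, Markov $\pi$ and $f\in\mathcal F$,
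$$\nu_h[f]\le1/N\quad\Longrightarrow\quad\mu_h^\pi[f]\le7\eta .$$

*Proof.* For $h=1$ this holds because $1/N\le\eta$. To prove it at $h+1$, consider the last iteration of stage $h$, in which $D'=\nu_{h+1}$. Write $U$ for its set. The stopping rule and Lemma 9 give $\bar\mu_h^\pi(U)\le5\eta$. Because $\rho$ selects $\rho_h$ with probability at least $1/k$, we also have $\bar\mu_h^\pi\le kAC\cdot D$.

Let $D'[f]\le1/N$, and let $p=\langle c,\boldsymbol\ell\rangle$ be its majorant from Lemma 7. Put $e=|\langle c,\hat{\boldsymbol\ell}\rangle-\mathbb T_hp|$. By (5),
$$D[e]\le\frac\eta{kAC}\le\varepsilon_0 .$$
Since $p\ge0$ and $D[\mathbb T_hp]=D'[p]=\varepsilon_0$, we get $D[|\langle c,\hat{\boldsymbol\ell}\rangle|]\le2\varepsilon_0$.

Apply the pointwise bound of Lemma 8 to $c/B$, whose norm is at most $\varepsilon_0$. It gives $|\langle c,\hat{\boldsymbol\ell}\rangle|\le4\varepsilon_0\sigma$, which is at most $\eta$ outside $U$. As $f\le\min\{1,p\}$, we have everywhere
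$$\mathbb T_hf\le\mathbf 1_U+\eta+e .$$
Integrating against $\bar\mu_h^\pi$ yields $\mu_{h+1}^\pi[f]\le5\eta+\eta+\eta$. ∎

The proof at step $h+1$ does not use the conclusion at step $h$. This is why errors do not compound over the horizon.

**Proof of Theorem 2.** We first bound the mass removed by clipping. None is removed at step 1. At step $h+1$, let $G=\{x:\mu_{h+1}^\pi(x)>C\nu_{h+1}(x)\}$, so that $\nu_{h+1}(G)\le1/C$.

For each action $a$, the function $f_a=\mathbb T_h(G|\cdot,a)$ belongs to $\mathcal F$. By the construction of $\rho_{h+1}$,
$$\nu_h[f_a]\le kA\,\nu_{h+1}(G)\le1/N .$$
Lemma 11 now gives
$$\mu_{h+1}^\pi(G)\le\sum_a\mu_h^\pi[f_a]\le7A\eta .$$
Hence each $\bar\mu_h^\pi$ falls short of the true occupancy by total mass at most $7AH\eta$.

Apply Lemma 9(a) with an optimal Markov policy $\pi^\star$. We obtain
$$J(\hat\pi)\ge J(\pi^\star)-7AH^2\eta-H\eta\ge J(\pi^\star)-\Delta .$$

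All parameters, and the number of subroutine calls, are polynomial in $n$ and $N$, because $N>1/\varepsilon_0$. Each subroutine query is a single query about a trajectory, using (F2) for the labels. This gives the stated cost and running time, with $\varepsilon_1=\xi/2$. The private and contaminated versions follow from (F3). ∎

## Appendix D. Remaining Proofs

### D.1 Proof of Theorem 1

Theorem 2 gives (4)⇒(2), facts (F1) and (F3) give (2)⇒(1), and Appendix B.2 gives (1)⇒(4). It remains to relate (3) and (4).

**(3)⇒(4).** Run the reliable learner at accuracy $\varepsilon/4$. For a pair that is $(\varepsilon,1/N(\varepsilon/4))$-separated, its output satisfies $P[g]-Q[g]\ge\varepsilon/2$. Two further queries distinguish this from $P=Q$.

**(4)⇒(3).** Let $\zeta=\varepsilon/3$, and apply Lemma 7 to $Q$ at level $\zeta^2$. For $p_c=\langle c,\boldsymbol\ell\rangle$ with $\|c\|\le3\sqrt m$, consider the concave objective
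$$G(c)=P[\min\{p_c,1\}]-\zeta^{-1}Q[\max\{p_c,0\}].$$
If $Q[f]\le1/N_{\rm test}(\zeta^2)$, the majorant of $f$ shows that $\max G\ge P[f]-\zeta$. This includes $f=0$.

Use (F6) to find a $\zeta$-approximate maximizer $c$, and let $g$ be $p_c$ clipped to $[0,1]$. For all such $f$,
$$P[g]\ge G(c)\ge P[f]-2\zeta,\qquad Q[g]\le\zeta(1-G(c))\le\zeta(1+2\zeta)\le\varepsilon.\qquad∎$$

### D.2 Proof of Corollary 4

Here $\mathcal F=\{af+b(1-f):f\in\mathcal C,\ a,b\in[0,1]\}$. Necessity follows from Theorem 1. For sufficiency we construct a tester and a regression algorithm.

**Testing.** If $af+b(1-f)$ witnesses $(\varepsilon,\delta)$-separation, then $f$ or $1-f$ witnesses $(\varepsilon/2,2\delta/\varepsilon)$-separation. So the reliable learner gives a tester for $\mathcal F$, as in D.1.

**Regression.** The reliable learner gives an SQ PAC learner for $\mathcal C$, with randomized hypotheses. Apply it to $P=D(\cdot|f=1)$ and $Q=D(\cdot|f=0)$, or output a constant if one of these events has probability $O(\varepsilon)$.

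Any SQ PAC learner gives regression for $\mathcal F$ with polynomial overhead, by the argument of Kearns (1998). If $|a-b|\le\varepsilon/2$, a constant is accurate enough. Otherwise the identity
$$D[\ell f]=\frac{\mathbb E[\ell(x)y]-b\,D[\ell]}{a-b}$$
simulates noiseless queries once $a$ and $b$ are known to inverse-polynomial precision. For each pair $(a,b)$ on a sufficiently fine grid, run the PAC learner at accuracy $\varepsilon^2/16$ to obtain $g$, and form $ag+b(1-g)$. Select among these predictors and a grid of constants by estimated square loss. ∎

### D.3 Proof of Proposition 5

Following Rahimi and Recht (2008), draw $\omega_1,\dots,\omega_m$ independently and put $f_m=\frac1m\sum_iw(\omega_i)\omega_i$. For any $D$ we have $\mathbb E\|f_m-f\|_{L_2(D)}^2\le W^2/m$, and the coefficients of $f_m$ have expected $\ell_1$ norm at most $W$. So for a suitable $m=O(W^2/\varepsilon^2)$, with probability $0.8$ the error is at most $\varepsilon/8$ and the coefficient norm is at most $10W$.

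For regression, minimize the square loss over this coefficient ball by (F6), and clip the result to $[0,1]$.

For testing, take $D=(P+Q)/2$. An $(\varepsilon,\varepsilon/4)$-separated pair has $P[f_m]-Q[f_m]\ge\varepsilon/2$. Hence $|P[\omega_i]-Q[\omega_i]|\ge\varepsilon/(20W)$ for some $i$, which $2m$ queries detect. Theorem 2 completes the proof. ∎

### D.4 Proof of Proposition 6

**Upper bound.** The class $\mathcal C_W$ has a polynomial-time SQ PAC learner (Blum et al., 1998). By D.2, regression takes polynomial time.

Put $W'=W+1$. Both $f\in\mathcal C_W$ and $1-f$ have the form $\mathbf 1\{L>0\}$, where $L$ is affine, integer-valued and bounded by $W'$ in magnitude. Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
$$s_L=\left(\frac{T_k(1+2L/W')}{T_k(1+2/W')}\right)^2 .$$
We use the standard facts that $|T_k|\le1$ on $[-1,1]$, that $T_k$ increases on $[1,\infty)$, that $T_k(3)\le6^k$, and that $T_k(1+2/W')\ge\frac12(1+2/\sqrt{W'})^k$. For a suitable $k=O(\sqrt W\log(2/\varepsilon))$, they give
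$$\mathbf 1\{L>0\}\le s_L\le\varepsilon/4+36^k\,\mathbf 1\{L>0\}.$$

Thus each $g=af+b(1-f)\in\mathcal F$ admits a polynomial $p$ of degree at most $2k$ with $g\le p\le\varepsilon/2+36^kg$. Its multilinear coefficients have total magnitude $n^{O(k)}$.

If $P[g]\ge\varepsilon$ and $Q[g]\le36^{-k}\varepsilon/4$, then $P[p]-Q[p]\ge\varepsilon/4$. So the means of some monomial of degree at most $2k$ differ by at least $n^{-O(k)}$. Comparing all these monomials is a tester with cost and time $n^{O(k)}$. Now apply Theorem 2 with $d=2$.

**Lower bound.** Let $n$ be large, take logarithms to base 2, and put $t=\lfloor\sqrt{\log n/(3\log\log n)}\rfloor$. Choose a power of two $k$ with $\frac t{12}\log n\le k\le\frac t6\log n$.

Evaluate a uniformly random polynomial of degree less than $t$ at all points of $\mathbb F_k$, and apply a nontrivial additive character to each value. This produces $k$ signs that are $t$-wise independent and uniform. They all equal $+1$ with probability at least $\varepsilon:=k^{-t}$.

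Draw a uniformly random tuple $S$ of $k$ distinct coordinates. Let $P_S$ place these signs on $S$ and independent uniform signs elsewhere. Let $f_S$ indicate that all coordinates in $S$ equal $+1$, and let $Q=\bar D$ be uniform. Then $P_S[f_S]\ge\varepsilon$ and $Q[f_S]=2^{-k}\le n^{-t/12}$.

A nonconstant monomial has nonzero mean under $P_S$ only if its support $B$ satisfies $B\subseteq S$ and $|B|>t$. By Cauchy–Schwarz and Parseval's identity, every $\ell:\mathcal X\to[-1,1]$ satisfies
$$\mathbb E_S(P_S[\ell]-\bar D[\ell])^2\le2^k\sum_{|B|>t}\hat\ell(B)^2\,\mathbb P(B\subseteq S)\le2^k(k/n)^t\le n^{-t/3}.$$
We have constructed an $(\varepsilon,n^{-t/12})$-hard prior.

Take $A=n$ and $H=t$. Since $k\le\log^2n$, we have $\varepsilon^H\ge n^{-2/3}\ge2/n$. Moreover $\kappa=n^{-\Omega(t)}\le\varepsilon^H/6$. Theorem 3 shows that accuracy $1/n$ requires $n^{\Omega(t)}$ episodes. ∎
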